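# How Polyhedral Is PLUME? Lower and Upper Bounds for Rounding a Tied Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

PLUME fits a mixture of $K$ logistic experts whose softmax gate, of sharpness $\gamma$, reuses the expert weights. The experts define a polyhedral classifier. We determine how far its misclassification error can exceed the cross entropy of the mixture. For $K\ge3$ and arbitrary data, the worst ratio is of order $K^{1/(1+\gamma)}$. Shifting the hyperplanes lowers it to order $K^{1/(1+2\gamma)}$, and no convex classifier does better. For $\gamma\ge1/2$ and every log-concave input density, in every dimension, the optimal ratio is of order $G$, where $G+2\gamma\ln G=\ln 3K$. Finally, for log-concave inputs, a finite union of polytopes that is not almost surely equal to a convex set needs $e^{\Theta(1/\varepsilon)}$ experts to reach cross entropy $\varepsilon$, even if $\gamma$ is tuned. With an untied gate, a fixed number is enough.

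## 1. Introduction

A polyhedral classifier accepts a point when it passes each of $K$ linear tests. Such a rule is easy to inspect, but its error is hard to minimize directly. One therefore fits a surrogate model and reads the hyperplanes off its parameters. This is justified only if a good fit implies a good polyhedron.

For some surrogates the implication is immediate. Manwani & Sastry (2010) apply a logistic function to the minimum of $K$ affine functions, so every mistake of the polyhedron costs at least $\ln 2$ in cross entropy. Kantchelian et al. (2014) work with margins of the polyhedron itself. Zhou (2016) uses sums of softplus functions and relates the resulting decision region to a polytope.

Shah, Sastry & Manwani (2019) introduce PLUME, a smooth mixture of experts in which the gate and the experts share their parameters. They justify it as a polyhedral model through the limit $\gamma\to\infty$, and they give a generalization bound for its cross entropy. The algorithm, however, runs at a finite $\gamma$. There the analysis leaves the error of the polyhedron open.

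Other work does not fill this gap. Generalization bounds for mixtures of experts (Akretche et al., 2024) and for maxima of affine functions (Attias & Kontorovich, 2024) compare the empirical and true risk of one predictor. Calibration bounds (Bartlett et al., 2006) control the classifier obtained by thresholding the posterior, whose positive region need not be convex. Universal approximation by mixtures of experts (Nguyen et al., 2016) is proved for gates with their own parameters. We know of no earlier bound that links the PLUME objective to the error of a convex classifier.

In this paper we find how strong such a link can be. Our contributions are the following.

1. For arbitrary distributions and $K\ge3$, we show that passing from the mixture to its polyhedron loses a factor $\Theta(K^{1/(1+\gamma)})$ in the worst case. This happens even for nearly optimal parameters. The best rounding to a convex set loses $\Theta(K^{1/(1+2\gamma)})$.
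2. For log-concave inputs and $\gamma\ge1/2$, we show that either a shift of the learned hyperplanes or the empty set loses only $O(G)$. Here $G\sim\ln K$ for fixed $\gamma$. The bound involves neither the dimension nor the weights, and we match it for *every* log-concave density. On the line the order is $G$ for all $\gamma>0$.
3. We show that sharing parameters has an exponential price. For log-concave inputs and a fixed class that is not almost surely convex, the cross entropy is $\Omega(1/\ln K)$, uniformly in $\gamma$. This rate is attained for finite unions of polytopes.

Section 2 fixes the notation and Section 3 treats arbitrary distributions. Sections 4 and 5 give the upper and lower bounds for log-concave inputs. Section 6 counts the experts needed for a non-convex class, and Section 7 concludes.

## 2. The Mixture Model and Its Polyhedra

### 2.1. The PLUME Model

Let $(x,y)$ be a random pair in $\mathbb R^d\times\{+1,-1\}$ and let $\mu$ be the law of $x$. Fix $\gamma>0$. The parameter $\Theta$ consists of $K$ affine functions $u_k(x)=w_k^Tx+b_k$. With $\sigma(t)=(1+e^{-t})^{-1}$, the model is
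$$
p_\Theta(y|x)=\sum_{k=1}^K g_k(x)\,\sigma(yu_k(x)),\qquad g_k(x)=\frac{e^{-\gamma u_k(x)}}{\sum_j e^{-\gamma u_j(x)}} .
$$
We call $e^{-\gamma u_k(x)}$ the *weight* of expert $k$ at $x$. The cross entropy risk and its optimal value are
$$
\mathcal R_\phi(\Theta)=\mathbb E[-\ln p_\Theta(y|x)],\qquad \mathcal R^*_{K,\gamma}=\inf_\Theta\mathcal R_\phi(\Theta).
$$
Since $1-p\le-\ln p$, we have
$$
\mathbb E[p_\Theta(-y|x)]\le\mathcal R_\phi(\Theta).\tag{1}
$$

### 2.2. Convex Classifiers

A Borel set $C$ defines the classifier that predicts $+1$ exactly on $C$. Let $\mathcal R(C)$ be its misclassification probability. Let $\mathrm{opt}$ be the infimum of $\mathcal R(C)$ over convex $C$, including the empty set.

Put $h=\min_k u_k$. The polyhedral classifier of Shah et al. (2019) is $P(\Theta)=\{h\ge0\}$. A *shift* of $P(\Theta)$ is a set $\{x:u_k(x)\ge -t_k\ \forall k\}$ with real $t_1,\dots,t_K$.

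We say that $\mu$ is *log-concave* if it has a log-concave density. Gaussian laws and uniform laws on convex bodies are examples.

## 3. Bounds for Arbitrary Distributions

We first measure how strongly the mixture can disagree with its most negative expert.

**Lemma 1.** *Let $t\ge0$ and $\rho=(Ke^{-\gamma t})^{1/(1+\gamma)}$. If $h(x)\ge-t$, then $p_\Theta(+1|x)\ge1/(1+e^t)$. If $h(x)\le-t$, then $p_\Theta(-1|x)\ge1/(1+3\rho)$.*

*Proof.* The first claim holds because $p_\Theta(+1|x)$ is an average of the numbers $\sigma(u_k(x))$.

For the second, let $Z_\pm=\sum_ke^{-\gamma u_k}\sigma(\pm u_k)$, so that $p_\Theta(-1|x)=Z_-/(Z_++Z_-)$. The smallest $u_k$ gives $Z_-\ge e^{\gamma t}/2$. Since $\sigma(u)=e^u\sigma(-u)$, the experts with $e^{u_k}\le\rho$ contribute at most $\rho Z_-$ to $Z_+$. The others contribute at most $K\rho^{-\gamma}=\rho e^{\gamma t}\le2\rho Z_-$. Hence $Z_+\le3\rho Z_-$. ∎

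In the other direction, many copies of a positive expert can outvote a negative one. For $0<\eta<1$, let $D_\eta$ be the distribution on the line with a negative example of mass $\eta$ at $0$, and positive examples of mass $(1-\eta)/2$ at each of $\pm1$.

**Lemma 2.** *Let $K\ge3$. Under $D_\eta$, for all real $a$ and $b$,*
$$
\mathcal R^*_{K,\gamma}\le\eta e^{-a}+e^{-b}+4e^{\gamma(a+b)}/K .
$$

*Proof.* Let $r=\lfloor(K-1)/2\rfloor\ge K/4$. Take one constant expert $-a$, and $r$ copies of each of $b+s(1-x)$ and $b+s(1+x)$. Set the remaining expert, if any, to the constant $s$. Let $s\to\infty$.

At $x=0$ only the first expert keeps a positive weight, so the loss tends to $\ln(1+e^{-a})\le e^{-a}$. At $x=\pm1$, the limit of $p_\Theta(+1|x)$ is at least
$$
\sigma(b)\,\frac{re^{-\gamma b}}{re^{-\gamma b}+e^{\gamma a}} .
$$
The limiting loss there is at most $e^{-b}+e^{\gamma(a+b)}/r$. ∎

We can now state the main theorem of this section.

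**Theorem 3.** *Let $K\ge3$, $\gamma>0$, $\kappa_1=K^{1/(1+\gamma)}$ and $\kappa_2=K^{1/(1+2\gamma)}$.*

*(a) For every distribution and every $\Theta$, $\ \mathcal R(P(\Theta))\le4\kappa_1\mathcal R_\phi(\Theta)$.*

*(b) Suppose $\eta=120/\kappa_1<1$. Under $D_\eta$ we have $\mathrm{opt}\le\eta$ and $0<\mathcal R^*_{K,\gamma}\le0.45\eta$. Every $\Theta$ with $\mathcal R_\phi(\Theta)\le1.5\,\mathcal R^*_{K,\gamma}$ has $\mathcal R(P(\Theta))\ge(1-\eta)/2$.*

*(c) For every distribution and every $\Theta$, $\ \mathcal R(\{h\ge-\ln\kappa_2\})\le4\kappa_2\mathcal R_\phi(\Theta)$.*

*(d) Under $D_{1/3}$ we have $\mathrm{opt}=1/3$ and $\mathcal R^*_{K,\gamma}\le6/\kappa_2$.*

*Proof.* Apply Lemma 1 with $t=0$, so that $\rho=\kappa_1$. On every mistake of $P(\Theta)$ we get $p_\Theta(-y|x)\ge1/(4\kappa_1)$, and (1) gives (a). For (c), take $t=\ln\kappa_2$, so that $\rho=e^t=\kappa_2$.

A convex set containing both $\pm1$ contains $0$. Thus $\mathrm{opt}=\min\{\eta,(1-\eta)/2\}$ under $D_\eta$. Part (d) now follows from Lemma 2 with $a=b=\ln\kappa_2$.

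For (b), positivity of $\mathcal R^*_{K,\gamma}$ follows from (a). Take $a=2$ and $b=(\ln K-2\gamma)/(1+\gamma)$ in Lemma 2. Then $e^{\gamma(a+b)}/K=e^{-b}\le e^2/\kappa_1$, and so
$$
\mathcal R^*_{K,\gamma}\le(e^{-2}+5e^2/120)\,\eta\le0.45\eta .
$$
Any $\Theta$ as in (b) has $\mathcal R_\phi(\Theta)\le0.675\eta<\eta\ln2$. This forces $p_\Theta(-1|0)>1/2$, and hence $h(0)<0$. The convex set $P(\Theta)$ therefore misses $0$, and so it misses one of $\pm1$. ∎

For fixed $\gamma$ and large $K$, part (b) gives data that a constant classifier labels almost perfectly and that PLUME fits almost perfectly. Yet the polyhedron of every nearly optimal fit has error at least $1/2-o(1)$.

This limits any extension of Theorem 5 of Shah et al. (2019) to the polyhedral classifier. Let $\hat{\mathcal R}_\phi$ be the empirical risk on $N$ examples. Suppose that
$$
\mathcal R(P(\Theta))\le c\,\hat{\mathcal R}_\phi(\Theta)+o(1)
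$$
holds with high probability as $N\to\infty$. The remainder may depend on $K$, $\gamma$ and bounds on the inputs and parameters. Fix one $\Theta$ from (b) and use the law of large numbers. This gives $c\ge\kappa_1/324$ whenever $\kappa_1\ge240$. By (d), replacing $P(\Theta)$ with any other convex set still requires $c\ge\kappa_2/18$.

## 4. Rounding for Log-Concave Inputs

The distribution $D_\eta$ has no mass between the classes, so the mixture can change its prediction at no cost. Isoperimetry rules this out for log-concave inputs. We use the following inequality of Lovász & Vempala (2007, Theorem 2.5), which extends the uniform case due to Lovász (1999).

For distinct interior points $x,x'$ of a convex body $\Omega$, let $[z,z']$ be the chord through them, with the points in the order $z,x,x',z'$. Their cross-ratio distance is
$$
d_\Omega(x,x')=\frac{|x-x'|\,|z-z'|}{|z-x|\,|x'-z'|}.
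$$
The distance between two sets is the infimum over pairs of points.

**Result 4.** *Let $\nu$ be a log-concave probability measure whose support is a convex body $\Omega$. For every measurable partition $S_1,S_2,S_3$ of $\Omega$,*
$$
\nu(S_3)\ge d_\Omega(S_1,S_2)\,\nu(S_1)\,\nu(S_2).
$$

Given affine functions $m_1,\dots,m_K$, let $P=\{m_k\ge0\ \forall k\}$. Call $x,x'\in P$ *$\delta$-close* if $m_k(x)\le(1+\delta)m_k(x')$ and $m_k(x')\le(1+\delta)m_k(x)$ for every $k$.

**Lemma 5.** *Let $\mu$ be log-concave and $0<\delta\le1$. Let $S_1,S_2,S_3$ be a measurable partition of $P$ in which no point of $S_1$ is $\delta$-close to a point of $S_2$. Then $\min\{\mu(S_1),\mu(S_2)\}\le3\mu(S_3)/\delta$.*

*Proof.* Assume $\mu(P)>0$. Let $\Omega$ be the intersection of $P$, the support of $\mu$ and a large closed ball. Its boundary is null and may be ignored. For $z,x,x',z'$ as above, $m_k(z)\ge0$ gives
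$$
m_k(x')\le\Big(1+\frac{|x-x'|}{|z-x|}\Big)m_k(x)\le(1+d_\Omega(x,x'))\,m_k(x).
$$
The same holds with $x$ and $x'$ exchanged. So $S_1$ and $S_2$ are at distance at least $\delta$ in $\Omega$. Apply Result 4 to $\mu$ conditioned on $\Omega$ and let the ball grow. This gives
$$
\delta\,\mu(S_1)\mu(S_2)\le\mu(S_3)\mu(P).
$$
If $\mu(S_3)\ge\min\{\mu(S_1),\mu(S_2)\}$, the claim is trivial. Otherwise $\mu(P)\le3\max\{\mu(S_1),\mu(S_2)\}$, and the claim follows. ∎

Next we replace the soft gate by a hard one that tolerates small perturbations. The use of exponential shifts to control near ties comes from Miller, Peng & Xu (2013), and is a relative of the Gumbel-max trick.

For $\zeta\in\mathbb R^K$, put $v_k=\gamma u_k-\zeta_k$. Call $k$ a *winner* at $x$ if $v_k(x)=\min_jv_j(x)$, and a *near winner* if $v_k(x)\le\min_jv_j(x)+1$. Define
$$
\Psi(x,y)=\sum_{k\text{ near winner at }x}\sigma(-yu_k(x)).
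$$

**Lemma 6.** *For every distribution and every $\Theta$, there is $\zeta\in[0,\ln3K]^K$ with $\mathbb E\,\Psi\le6\mathcal R_\phi(\Theta)$.*

*Proof.* Let $\zeta_k=-\ln U_k$, with the $U_k$ independent and uniform on $(0,1)$. Fix $x$. Then $k$ is a near winner exactly when $U_k\le e\,g_k\min_{j\ne k}U_j/g_j$. For $s>0$,
$$
\Pr\Big[\min_{j\ne k}U_j/g_j>s\Big]=\prod_{j\ne k}(1-sg_j)_+\le e^{-s(1-g_k)} .
$$
Hence $k$ is a near winner with probability at most $\min\{1,eg_k/(1-g_k)\}\le(1+e)g_k$.

By (1), the mean of $\mathbb E\,\Psi$ over $\zeta$ is at most $(1+e)\mathcal R_\phi(\Theta)$. The event $\max_k\zeta_k\le\ln3K$ has probability at least $2/3$. Conditioning on it proves the claim, since $\frac32(1+e)<6$. ∎

For the rest of this section, fix such a $\zeta$ and write $\varepsilon=\mathcal R_\phi(\Theta)$. Define the closed sets $B\subseteq B'$ by
$$
B=\{x:\text{some winner has }u_k(x)\le0\},\qquad B'=\{x:\text{some near winner has }u_k(x)\le1\}.
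$$
Since $\sigma(-1)>1/4$,
$$
\Psi(x,+1)\ge\tfrac14\ \text{ for }x\in B',\qquad\Psi(x,-1)\ge\tfrac14\ \text{ for }x\notin B.\tag{2}
$$
Both inequalities hold on $B'\setminus B$. Therefore
$$
\mu(B'\setminus B)\le24\varepsilon.\tag{3}
$$

Let $G=G(K,\gamma)>1$ be the unique solution of
$$
G+2\gamma\ln G=\ln3K.\tag{4}
$$
We have $G\le\ln3K$, and $G\sim\ln K$ when $\gamma$ is fixed and $K\to\infty$.

**Theorem 7.** *Let $\mu$ be log-concave on $\mathbb R^d$, with arbitrary and possibly random labels. For every $K$, $\gamma>0$ and $\Theta$, there is a shift $P$ of $P(\Theta)$ such that*
$$
\min\{\mathcal R(P),\mathcal R(\emptyset)\}\le228\max\{2,1/\gamma\}\;G\;\mathcal R_\phi(\Theta).
$$

*Proof.* Put
$$
m_k=v_k+\ln3K-\gamma\ln G,\qquad m=\min_km_k,\qquad P=\{m\ge0\}.
$$
This $P$ is a shift of $P(\Theta)$.

*Step 1: an exceptional event.* By (4) and $0\le\zeta_k\le\ln3K$, a winner $k$ at $x$ satisfies
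$$
m(x)-G-\gamma\ln G\le\gamma u_k(x)\le m(x)+\gamma\ln G .
$$
If $m(x)<0$, then $u_k(x)<\ln G$, so $\Psi(x,+1)\ge1/(1+G)$. If $m(x)\ge G$, then $u_k(x)\ge-\ln G$, so $\Psi(x,-1)\ge1/(1+G)$. Together with (2), this shows that $\Psi\ge1/(4G)$ on the event
$$
E=\{y=+1,\ \text{and } x\in B'\text{ or }m(x)<0\}\ \cup\ \{y=-1,\ \text{and } x\notin B\text{ or }m(x)\ge G\}.
$$
Thus $\Pr[E]\le24G\varepsilon$. A point of $B\cap\{m\ge G\}$ lies in $E$ with either label, so
$$
\mu(B\cap\{m\ge G\})\le24G\varepsilon.\tag{5}
$$

*Step 2: a partition of $P$.* Let $\tau=\min\{1/2,\gamma\}$ and $\delta=\tau/(2G)$. Averaging over $\theta\in[G,2G]$ and using (5), we find a $\theta$ in this range with
$$
\mu(B\cap\{\theta<m\le\theta+\tau\})\le(\tau/G)\,24G\varepsilon\le12\varepsilon .
$$
Define
$$
S_1=P\cap B\cap\{m\le\theta\},\qquad S_2=P\setminus\big(B'\cap\{m\le\theta+\tau\}\big),\qquad S_3=P\setminus(S_1\cup S_2).
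$$
A point of $S_3$ lies in $B'\setminus B$ or in $B\cap\{\theta<m\le\theta+\tau\}$. By (3), $\mu(S_3)\le36\varepsilon$.

*Step 3: separation.* Let $x'\in S_1$ and let $x\in P$ be $\delta$-close to it. Choose a winner $k$ at $x'$ with $u_k(x')\le0$. Since $\delta m(x')\le\tau$,
$$
m_k(x)\le m(x')+\tau,\qquad m_j(x)\ge\frac{m(x')}{1+\delta}\ge m(x')-\tau\quad\text{for all }j.\tag{6}
$$
As $2\tau\le1$, expert $k$ is a near winner at $x$. Also $u_k(x)\le u_k(x')+\tau/\gamma\le1$ and $m(x)\le\theta+\tau$. Hence $x\notin S_2$. Lemma 5 now gives
$$
\min\{\mu(S_1),\mu(S_2)\}\le216\,G\varepsilon/\tau .
$$

*Step 4: the errors.* A mistake of $P$ with $x\notin S_1$ belongs to $E$. A mistake of $\emptyset$ with $x\notin S_2$ also belongs to $E$. So the smaller of the two errors is at most $24G\varepsilon+216G\varepsilon/\tau\le228G\varepsilon/\tau$. ∎

The factor $1/\gamma$ comes from Step 3, where $u_k$ may increase between $x'$ and $x$. On the line we can move only in the direction in which it does not increase.

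**Lemma 8.** *Let $\mu$ be log-concave on $\mathbb R$. For all labels, $K$, $\gamma>0$ and $\Theta$, we have $\mathrm{opt}\le600\ln(3K)\,\mathcal R_\phi(\Theta)$.*

*Proof.* Put $\Delta=\ln3K$ and $\delta=1/(2\Delta)$. This time let $m_k=v_k+\Delta$, $m=\min_km_k$ and $P=\{m\ge0\}$. Then $\{m<0\}\subseteq B\subseteq\{m\le\Delta\}$. In particular, $H=\mathbb R\setminus B'$ lies in $P$.

Since $m$ is concave, there is $z_0\in[-\infty,\infty]$ such that $m$ is nondecreasing to its left and nonincreasing to its right. By continuity, choose $z_+\in[z_0,\infty]$ with
$$
s:=\mu(B\cap(z_0,z_+))=\mu(H\cap(z_+,\infty)).
$$
We claim that $s\le144\Delta\varepsilon$. Assume $s>0$. Let $b$ be the last point of $B$ in $(z_0,z_+]$. Let $x''=\inf(H\cap(b,\infty))$, and let $x'$ be the last point of $B$ in $[b,x'']$. Then $(x',x'')\subseteq B'\setminus B$. There are points of $H\subseteq P$ to the right of $x''$, so $(z_0,x'']\subseteq P$. Hence the sets
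$$
S_1=P\cap(-\infty,x'],\qquad S_2=P\cap(x'',\infty)
$$
both have measure at least $s$. By (3), the rest of $P$ has measure at most $24\varepsilon$.

Let $k$ be a winner at $x'$ with $u_k(x')\le0$. The affine function $m_k$ lies above $m$ and touches it at $x'>z_0$, so it is nonincreasing. Suppose $x\ge x'$ is $\delta$-close to $x'$. Then (6) holds with $\tau=1/2$, so $k$ is a near winner at $x$. Also $u_k(x)\le0$, and hence $x\notin H$.

If a point of $S_1$ were $\delta$-close to a point of $S_2$, then any two points between them would be $\delta$-close, because affine functions are monotone. These include $x'$ and a point of $H$ to its right, a contradiction. Lemma 5 therefore gives $s\le72\varepsilon/\delta=144\Delta\varepsilon$.

Define $z_-\le z_0$ symmetrically and let $J=(z_-,z_+)$. By (2),
$$
\mathcal R(J)\le24\varepsilon+\mu(J\cap B)+\mu(H\setminus J)\le24\varepsilon+576\Delta\varepsilon\le600\Delta\varepsilon .\qquad∎
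$$

For $\gamma\le1/2$, equation (4) gives $\ln3K\le2G$. So on the line, $\mathrm{opt}=O(G)\,\mathcal R_\phi(\Theta)$ for every $\gamma>0$.

## 5. A Matching Lower Bound for Every Log-Concave Density

Copies of an expert raise its share of the gate without changing its prediction. This lets PLUME imitate a free gate whose scores vary by up to about $\ln K$. The imitated model is essentially a difference of two log-sum-exp functions, a class studied by Calafiore, Gaubert & Possieri (2020).

**Lemma 9.** *Let $Q=\{\ell_1\ge0,\dots,\ell_q\ge0\}$, where the $\ell_i$ are nonconstant affine functions. Let $F=F_+-F_-$, where each of $F_\pm$ is a maximum of $n$ affine functions that map $Q$ into $[0,1]$. Suppose that $\mu$ has a density, that $y=+1$ exactly on $Q\cap\{F\ge0\}$, and that $\mu(Q\cap\{|F|\le t\})\le\beta t$ for all $t>0$. Let $r$ be a positive integer, $\lambda>0$ and $a\ge0$, with*
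$$
K\ge n(r+1)+q,\qquad\lambda+2\gamma a\le\ln r .
$$
*Then $\mathcal R^*_{K,\gamma}\le n\beta/\lambda+e^{-a}$.*

*Proof.* We use three groups of experts.

- For each affine piece $\alpha$ of $F_-$, take one expert $-a-\lambda\alpha/\gamma$. It is at most $-a$ on $Q$.
- For each piece $\alpha$ of $F_+$, take $r$ copies of $-a+(\ln r-\lambda\alpha)/\gamma$. They are at least $a$ on $Q$.
- Take the experts $s\ell_1,\dots,s\ell_q$, and set all remaining experts to the constant $s>0$.

In the first two groups, the experts of a piece $\alpha$ have total weight $e^{\gamma a+\lambda\alpha}$, which is at least $1$ on $Q$. Let $\omega_s(x)$ be the total weight of the third group. For $x\in Q$,
$$
p_\Theta(y|x)\ge\frac{\sigma(a)}{1+ne^{-\lambda|F(x)|}+\omega_s(x)} .
$$
On $Q$ we have $\omega_s\le K$, and $\omega_s\to0$ almost everywhere as $s\to\infty$. Off $Q$ we have $y=-1$, $h<0$ and $h\to-\infty$. By Lemma 1, the loss there is at most $\ln(1+3K)$ and tends to $0$. Bounded convergence gives
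$$
\mathcal R^*_{K,\gamma}\le e^{-a}+n\int_Qe^{-\lambda|F|}\,d\mu\le e^{-a}+n\int_0^\infty\lambda e^{-\lambda t}\beta t\,dt=e^{-a}+\frac{n\beta}{\lambda}.\qquad∎
$$

The lemma explains equation (4). To reach loss of order $1/G$, a budget of about $\ln K$ must pay $G$ for a steep gate and $2\gamma\ln G$ for confident experts.

**Theorem 10.** *For every log-concave $\mu$ on $\mathbb R^d$, there is a labelling, positive on two parallel slabs, such that*
$$
\mathrm{opt}\ge\frac1{80}\qquad\text{and}\qquad\mathcal R^*_{K,\gamma}\le\frac{97}{G}\quad\text{for all }K\ge1,\ \gamma>0 .
$$

*Proof.* Let $z$ be the first coordinate of $x$, and let $z_i$ be its $i/5$-quantile. Rescale $z$ affinely so that $z_1=0$ and $z_4=1$. Set $y=+1$ exactly when $z\in[0,z_2]\cup[z_3,1]$.

We use the fact that marginals of log-concave functions are log-concave (Prékopa, 1973). Let $f$ and $\Phi$ be the density and distribution function of $z$. The function $f\circ\Phi^{-1}$ is concave on $(0,1)$, because its derivative $(\ln f)'\circ\Phi^{-1}$ is nonincreasing. It is also nonnegative, so $f\ge\frac15\sup f$ on $[0,1]$. This interval has mass $3/5$. Hence $\sup f\le3$, and $z_3-z_2\ge1/15$.

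Let $C$ be convex with error $\xi<1/5$. The $z$-marginal $f_C$ of the restriction of $\mu$ to $C$ is log-concave. It has integral at least $1/5-\xi$ over each of $[0,z_2]$ and $[z_3,1]$. So it takes a value at least $1/5-\xi$ in each of them, and therefore throughout $[z_2,z_3]$. Thus $\xi\ge(1/5-\xi)/15$, which gives $\xi\ge1/80$.

It remains to bound the cross entropy. If $G<7$, then $\Theta=0$ has risk $\ln2\le97/G$. If $G\ge7$, then $3K\ge e^7$, and $r=\lfloor(K-4)/2\rfloor\ge K/8$. Apply Lemma 9 with
$$
Q=\{0\le z\le1\},\qquad F_-=\tfrac12,\qquad F_+=\tfrac12\max\{1+z_2-z,\ 1+z-z_3\},
$$
and $n=q=2$. Here $|F|$ is half the distance from $z$ to $\{z_2,z_3\}$, so we may take $\beta=24$. Choose $\lambda=G/2$ and $a=\ln G$. By (4),
$$
\lambda+2\gamma a=\ln3K-G/2\le\ln(K/8)\le\ln r .
$$
The lemma gives $\mathcal R^*_{K,\gamma}\le96/G+1/G$. ∎

Thus, for every log-concave $\mu$ and every $\gamma\ge1/2$,
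$$
\frac{G}{7760}\ \le\ \sup_{\text{labels},\ \Theta}\ \frac{\mathrm{opt}}{\mathcal R_\phi(\Theta)}\ \le\ 456\,G .
$$

## 6. The Number of Experts for a Non-Convex Class

We now fix the classification problem and let the number of experts grow. An *untied* mixture has logistic experts and a softmax gate with its own affine scores. A *polytope* is a bounded polyhedron.

**Theorem 11.** *Let $\mu$ be log-concave on $\mathbb R^d$. Let $y=+1$ exactly on a Borel set $A$, and suppose $\mathrm{opt}>0$.*

*(a) There is $c=c(\mu,A)>0$ such that $\mathcal R^*_{K,\gamma}\ge c/\ln3K$ for all $K\ge1$ and $\gamma>0$.*

*(b) Suppose also that $A$ is a finite union of polytopes. Then $\mathcal R^*_{K,\gamma}=O(1/\ln K)$ as $K\to\infty$, for each fixed $\gamma>0$. Moreover, untied mixtures with a fixed finite number of experts reach arbitrarily small cross entropy.*

*Proof.* (a) Fix a direction and condition on the line $L$ through $x$ in that direction. The conditional law is almost surely log-concave, and a PLUME model restricts to a PLUME model on $L$. Let $\mathrm{opt}_L$ be the least conditional error of an interval. This minimum is attained if we allow infinite endpoints, and it is measurable in $L$ because rational endpoints give the same infimum. Lemma 8 yields
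$$
\mathbb E[\mathrm{opt}_L]\le600\ln(3K)\,\mathcal R^*_{K,\gamma}.
$$
It suffices to find one direction for which the left side is positive.

Suppose there is none. Let $A_0$ be the intersection of $A$ with the interior of the support of $\mu$. In every direction, almost every line then meets $A_0$ in an interval, up to a null set. Let $A_1$ be the set of Lebesgue density points of $A_0$. Take distinct $x,x'\in A_1$ and a point $z$ between them. By Fubini's theorem in the direction $x'-x$, almost every $w\in\mathbb R^d$ satisfies
$$
x+w\in A_0\ \text{ and }\ x'+w\in A_0\quad\Longrightarrow\quad z+w\in A_0 .
$$
In a shrinking ball around $0$, the proportion of $w$ that satisfy the premise tends to $1$. Hence $z\in A_1$, and $A_1$ is convex. By the Lebesgue density theorem, $A_1$ agrees with $A$ $\mu$-almost everywhere. This contradicts $\mathrm{opt}>0$.

(b) Write $A=\bigcup_i\{c_i\le0\}$, where each $c_i$ is a finite maximum of nonconstant affine functions. Then $A=\{F\ge0\}$ for
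$$
F=\max_i(-c_i)=\max_i\sum_{j\ne i}c_j-\sum_jc_j .
$$
Both terms on the right are finite maxima of affine functions. Call them $F_+$ and $F_-$, and repeat pieces so that each has $n$. Let $Q$ be a cube containing $A$, so that $q=2d$. After a common increasing affine rescaling of $F_\pm$, all pieces map $Q$ into $[0,1]$.

At every point, $F$ equals one of finitely many nonconstant affine functions. Each of these has a bounded density under $\mu$, so a finite $\beta$ exists. For large $K$, apply Lemma 9 with $r=\lfloor(K-q)/n\rfloor-1$, $\lambda=\frac12\ln r$ and $a=(\ln r)/(4\gamma)$. We obtain
$$
\mathcal R^*_{K,\gamma}\le\frac{2n\beta}{\ln r}+r^{-1/(4\gamma)}=O(1/\ln K).
$$

For the untied mixture, give each piece $\alpha$ of $F_\pm$ the gate score $s\alpha$ and the constant expert $\pm s$. These $2n$ experts have loss at most $e^{-s}+ne^{-s|F(x)|}$. Its mean tends to $0$ as $s\to\infty$. ∎

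In the setting of (b), the least $K$ that reaches cross entropy $\varepsilon$ is therefore $e^{\Theta(1/\varepsilon)}$ as $\varepsilon\to0$, whether $\gamma$ is fixed or optimized. An example is the uniform law on $[-1,1]$ with $A=\{1/2\le|x|\le1\}$. There three untied experts suffice for every $\varepsilon$.

## 7. Conclusions

We have determined, up to absolute constants, the worst-case loss in turning a PLUME mixture into a convex classifier. For arbitrary data and $K\ge3$ it is $K^{1/(1+2\gamma)}$, and the unshifted polyhedron loses the larger factor $K^{1/(1+\gamma)}$. For every log-concave input density and $\gamma\ge1/2$ it is $G(K,\gamma)$. All three factors stay bounded exactly when $\ln K=O(1+\gamma)$, which gives a rule for choosing the gate sharpness. Our upper bounds convert any bound on the true cross entropy into a bound on the error of a polyhedron with at most $K$ facets.

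One case remains unsettled. For log-concave inputs with $d\ge2$ and $\gamma<1/2$, our upper and lower bounds differ by a factor of order $1/\gamma$. They still give the order $\ln K$ for each fixed $\gamma$.

## References

Akretche, W., LeBlanc, F., and Marchand, M. Tighter risk bounds for mixtures of experts. arXiv:2410.10397, 2024.

Attias, I. and Kontorovich, A. Fat-shattering dimension of $k$-fold aggregations. *Journal of Machine Learning Research*, 2024. arXiv:2110.04763.

Bartlett, P. L., Jordan, M. I., and McAuliffe, J. D. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101, 2006.

Calafiore, G. C., Gaubert, S., and Possieri, C. A universal approximation result for difference of log-sum-exp neural networks. *IEEE Transactions on Neural Networks and Learning Systems*, 31, 2020.

Kantchelian, A., Tschantz, M. C., Huang, L., Bartlett, P. L., Joseph, A. D., and Tygar, J. D. Large-margin convex polytope machine. In *NIPS*, 2014.

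Lovász, L. Hit-and-run mixes fast. *Mathematical Programming*, 86, 1999.

Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

Manwani, N. and Sastry, P. S. Learning polyhedral classifiers using logistic function. In *ACML*, 2010.

Miller, G. L., Peng, R., and Xu, S. C. Parallel graph decompositions using random shifts. In *SPAA*, 2013.

Nguyen, H. D., Lloyd-Jones, L. R., and McLachlan, G. J. A universal approximation theorem for mixture of experts models. arXiv:1602.03683, 2016.

Prékopa, A. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34, 1973.

Shah, K., Sastry, P. S., and Manwani, N. PLUME: Polyhedral learning using mixture of experts. arXiv:1904.09948, 2019.

Zhou, M. Softplus regressions and convex polytopes. arXiv:1608.06383, 2016.
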